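# Strategic Formation of Sparse and Resilient Supply Chain Networks Under Contingent Sourcing

Claude

*Autonomous unpublished manuscript*

*(Working Paper, January 2027)*

**Abstract.** A central planner can protect a supply chain against disruptions with very few links. It is less clear that independent firms would build such a network. Amelkin and Vohra (2019) suggested that they do, but their payoffs do not distinguish a well-connected regular network from a fragmented one.

We study a two-tier variant of their model. Unit-demand retailers pay $c$ per link, and order after failures are observed, at the lowest market-clearing prices. We take $c$ small, $n\ge c^{-8}$ retailers, and a comparable number of suppliers. Failures are independent given a common shock, with probabilities bounded away from 0 and 1. We show that *every* pure Nash equilibrium has $O(\log(1/c))$ links per retailer on average, and loses only $O(c)$ surplus per retailer relative to the complete network. If failures are i.i.d. with probability $q$ and total capacity covers demand, every such equilibrium is asymptotically optimal as $c\to0$. It has $(1+o(1))\log_{1/q}(1/c)$ links per retailer, the least possible for its performance, and its lost surplus plus linking cost is within a factor $1+o(1)$ of the planner's minimum.

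## 1. Introduction

A firm guards against the failure of one supplier by qualifying others. Qualification is expensive, so a good supply chain network must be both resilient and sparse. A planner can achieve both. Suitable random networks with order $\log(1/\varepsilon)$ links per agent lose only an $\varepsilon$ fraction of the sales of the complete network (Chen et al. 2015). The design matters: the familiar $k$-chain needs order $1/\varepsilon$ links per agent, and designs with the optimal leading constant were identified only recently (Li et al. 2026).

Amelkin and Vohra (2019) asked whether self-interested retailers form such networks without a planner. They found that congestion makes retailers spread their links, and observed that the resulting equilibria resemble expanders. In their model, however, orders are fixed before failures occur, and a retailer cares only about its degree and its suppliers' loads. Nothing rewards good connectivity (see Sec. 4.3).

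We keep their ingredients: costly links, failures in both tiers, convex congestion costs, and market clearing. Our main change is *contingent sourcing*. A retailer chooses its links before failures are realized, and chooses which link to use afterwards. We have three findings, each for large two-tier markets with unit-demand retailers and a small linking cost $c$.

▷ *Every equilibrium is resilient and sparse.* Per retailer, it loses $O(c)$ surplus and has $O(\log(1/c))$ links. Agents may differ in reliability, and failures may be correlated through a common shock, provided that conditional failure probabilities stay away from 0 and 1 (Theorem 1).

▷ *A single wholesale price emerges.* Under the same conditions, all but an expected $O(c\log(1/c))$ fraction of retailers either do not buy or pay one common price. The single spot price that Amelkin and Vohra assume is thus, approximately, an outcome of network formation (Theorem 1).

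▷ *With i.i.d. failures and enough total capacity, a planner cannot do better to leading order.* Every equilibrium attains the optimal leading constant in the number of links, and the price of anarchy tends to 1 as $c\to0$ (Theorem 2).

After reviewing prior work, we set up notation in Sec. 3. Sec. 4 presents the model and proves the first two findings. Sec. 5 proves the third.

## 2. Prior Work

Our results join two literatures, one on who builds a network and one on how sparse a resilient network can be. Table 1 lists the closest papers.

| Paper | Network chosen by | Guarantee |
|---|---|---|
| Present work | retailers | all equilibria; optimal leading constant (i.i.d. failures, enough capacity) |
| Amelkin and Vohra (2019) | retailers | some equilibria are regular |
| Kranton and Minehart (2001) | buyers | efficient networks are equilibria |
| Chou et al. (2011) | planner | degree $O(1/\varepsilon)$, worst-case demand |
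| Chen et al. (2015, 2019) | planner | degree $O(\log(1/\varepsilon))$ |
| Li et al. (2026) | planner | optimal leading constant |

*Table 1. Prior work summary. The papers model uncertainty in different ways.*

Our market is essentially that of Kranton and Minehart (2001), with failures, congestion and a consumer market added. The insight that buyers earn their marginal contributions, so that an efficient network is an equilibrium, is theirs. It leaves room for other equilibria, which are only local optima of welfare. We bound all of them, at a linking cost that need not shrink as the market grows. Other ways of dividing surplus can produce large inefficiencies (Elliott 2015), and complementary inputs can produce fragile equilibria (Elliott et al. 2022).

The study of sparse designs goes back to Jordan and Graves (1995). Li et al. (2026) prove that random regular graphs attain loss $\varepsilon n$ with degree $\log_{1/q}(1/\varepsilon)+O(\log\log(1/\varepsilon))$. In their bipartite model supply is reliable, and $q$ is the probability of zero demand in the Bernoulli case. Their second-order term is sharper than ours, and our lower bound is the isolated-node argument used there. Upper bounds in this literature exploit a chosen construction. An equilibrium comes with no construction, so our main tool is a statement about *arbitrary* networks (Proposition 2).

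## 3. Preliminaries and Notation

**Supply Chain:** Tier $\mathbb T_1$ has $n$ retailers and tier $\mathbb T_2$ has $m$ suppliers. Each retailer needs one unit of product, and each supplier can make at most $K$ units.

**Network:** Retailer $i$ links to a set $N_i\subseteq\mathbb T_2$ of size $d_i$. The network is $g=(N_i)_i$, and it has $|g|=\sum_i d_i$ links. For a set $S$ in one tier, $N(S)$ is the set of agents, working or not, linked to a member of $S$.

**Failures:** A common shock $\sigma$ is drawn from an arbitrary distribution. Given $\sigma$, each agent $a$ independently *works* ($\omega_a=1$) with probability $\lambda_a(\sigma)\in[\lambda,\bar\lambda]$, where $0<\lambda\le\bar\lambda<1$. Otherwise it fails ($\omega_a=0$). Put $q=1-\lambda$ and $\omega(S)=\sum_{a\in S}\omega_a$. The state $\omega^{-i}$ is $\omega$ with $\omega_i$ set to 0. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

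**Assignments:** For a *level* $s\in\{1,\dots,K\}$, split each working supplier into $s$ slots. An *assignment* is a matching of working retailers to slots along links. Let $\nu_s$ be the maximum size of an assignment. Suppressing $s$, define:

- $X$, the working retailers left unserved by some maximum assignment;
- $Y$, the working suppliers left with a free slot by some maximum assignment;
- $x=|X|/n$, $\ \bar x=(\omega(\mathbb T_1)-|X|)/n$, and $y=|Y|/m$;
- $\partial_a$, the increase in $\nu_s$ when $\omega_a$ changes from 0 to 1.

**Lemma 1 (About $X$ and $Y$).**

(a) *For a retailer $i$, $\partial_i=\mathbf 1\{N_i\cap Y(\omega^{-i})\ne\emptyset\}$. A working retailer has $\partial_i=0$ if and only if $i\in X$.*

(b) *For a supplier $j$, $0\le\partial_j\le K$. A working supplier outside $Y$ has $\partial_j\ge1$. A failed supplier outside $N(X)$ has $\partial_j=0$.*

(c) *$\omega(N(Y))\le K|Y|$ and $\omega(N(X))\le|X|$.*

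(d) *$\partial_a$ is nonincreasing in the indicators of $a$'s own tier. When a retailer fails or a supplier is restored, $Y$ loses no member and $X$ gains none.*

*Proof of Lemma 1:* (a) If restoring $i$ raises $\nu_s$, delete $i$ from a new maximum assignment. This leaves an old maximum assignment with a free slot in $N_i$. The converse and the second claim are immediate.

(b) If a working $j$ has $\partial_j=0$, some maximum assignment avoids $j$, so $j\in Y$. If restoring a failed $j$ raises $\nu_s$, an old maximum assignment has an augmenting path ending at a slot of $j$. Switching along all but the last edge of this path leaves a neighbor of $j$ unserved, so $j\in N(X)$.

(c) In a bipartite graph, let $D$ be the set of vertices missed by some maximum matching. Then every maximum matching matches every neighbor of $D$ into $D$ (Dulmage and Mendelsohn 1958). Here $D$ consists of $X$ and the slots of $Y$.

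(d) A vertex's marginal contribution to the maximum matching size weakly falls when a vertex is added on its own side, and weakly rises when one is added on the other side (Shapley 1962). The set $D$ consists of the vertices with zero contribution, and $\partial_j$ is a sum of contributions of slots. ∎

The next lemma combines the usual second-moment formula for a discrete divergence with the square-root bound on the total influence of a monotone function (see O'Donnell 2014 for the latter).

**Lemma 2 (Balance of Marginal Contributions).** *Let $\omega_1,\dots,\omega_r$ be independent Bernoulli variables, and $z_i=\omega_i-\mathbb E\omega_i$. Let $\psi_i(\omega)\in[0,1]$ not depend on $\omega_i$ and be nonincreasing in the other variables. Then $\mathbb E(\sum_i z_i\psi_i)^2\le2r^{3/2}$.*

*Proof of Lemma 2:* For $i\ne k$, condition on all variables but $\omega_i,\omega_k$. Then $\mathbb E[z_iz_k\psi_i\psi_k]=\mathbb E[z_k\psi_i]\,\mathbb E[z_i\psi_k]$. Both factors lie in $[-1,0]$, so the product is at most $-\mathbb E[z_k\psi_i]$. Removing the conditioning and summing over $k\ne i$ gives at most $\mathbb E|\sum_{k\neq i}z_k|\le\sqrt r$. The diagonal terms total at most $r$. ∎

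We also need a weighted Chernoff bound. Put $\rho(t)=-\ln(q+\lambda e^{-t})$.

**Lemma 3 (Neighborhoods of Random Sets).** *Let $t>0$, and let $\mu(S)>0$ be fixed weights on the subsets of one tier, with sum at most 1. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le1$ such that, for all $S$ simultaneously,*
$$\rho(t)\,|N(S)|\le t\,\omega(N(S))+\ln\frac1{\mu(S)}+\zeta .$$

*Proof of Lemma 3:* Take $\zeta=\sum_S\mu(S)\exp\big(\rho(t)|N(S)|-t\,\omega(N(S))\big)$. Given $\sigma$, each exponential has mean at most 1. The logarithm of each summand is at most $\ln\zeta\le\zeta$. ∎

Finally, let $h(u)=u\ln(e/u)$, with $h(0)=0$. On $[0,1]$ this function is increasing, concave, and at least $u$.

## 4. Strategic Formation of Supply Chain Networks With Correlated Failures

### 4.1. Model

#### 4.1.1. Demands and Congestion

A working supplier's $k$-th unit costs $\gamma_k$, where $0\le\gamma_1\le\dots\le\gamma_K$. This covers a hard cap ($\gamma_k=0$) and the congestion cost $\gamma k^2/2$ up to the cap. If $Q$ units reach consumers, they sell at $p_1=\varphi(Q/n)$, where $\varphi$ is nonincreasing and Lipschitz on $[0,1]$. We assume $\varphi(1)>\gamma_K$, so that every feasible unit is worth making.

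#### 4.1.2. Payoffs and Prices

Once failures are observed, working retailers bid for the $K$ slots of each linked working supplier. A retailer values a slot at $p_1$, and the $k$-th slot has reservation price $\gamma_k$. Trade takes place at the lowest market-clearing prices, as in an ascending auction. The payoff $\pi_i$ is the retailer's *margin* less $c\,d_i$. The margin is $p_1$ minus the price paid, or 0 if the retailer buys nothing.

Besides the timing of orders, this differs from Amelkin and Vohra (2019) in several respects. Orders are indivisible, capacity is finite, and failed retailers do not buy. Congestion costs reach retailers through prices, which may vary across suppliers. The consumer price stays above marginal cost.

#### 4.1.3. Network Formation Game

**Definition 1 (Game With Contingent Sourcing).** Retailers choose the sets $N_i$ simultaneously, before $\sigma$ and $\omega$ are drawn. A network is an *equilibrium* if no retailer can raise $\mathbb E\pi_i$ by choosing another set. It is a *near-equilibrium* if no retailer can raise it by more than $c^2$.

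We prove our results for near-equilibria, which include all equilibria. The surplus $W(g)$ is $\sum_{k\le Q}\varphi(k/n)$ less production costs. Resilience is measured by the *loss*
$$L(g)=\mathbb E\,[W(\text{complete network})-W(g)],$$
whose benchmark pays nothing for its links.

**Assumption 1 (Large Market, Small Linking Cost).** *$n/\beta\le m\le\beta n$ for a fixed $\beta\geq1$, $\ 0<c\le c_0$, and $n\ge c^{-8}$.*

The threshold $c_0$ and all implied constants depend only on $\lambda,\bar\lambda,K,(\gamma_k),\varphi$ and $\beta$. Assumption 1 holds from now on, and we write
$$d_*=\log_{1/q}(1/c).$$

### 4.2. Analysis

#### 4.2.1. Expected Payoffs

Put $\alpha_s=\gamma_{s+1}-\gamma_s$ for $s<K$, and $\alpha_K=p_1-\gamma_K$.

**Proposition 1 (Payoffs and Equilibrium Existence).** *We have $Q=\nu_K$ and*
$$W=\sum_{k\le\nu_K}\big(\varphi(k/n)-\gamma_K\big)+\sum_{s<K}\alpha_s\nu_s. \tag{1}$$
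*A working retailer's margin is $\sum_s\alpha_s\mathbf 1\{i\notin X_s\}$. An equilibrium exists. Starting from the empty network, any sequence of unilateral changes, each gaining more than $c^2$, has length at most $\varphi(0)n/c^2$.*

*Proof of Proposition 1:* Fix $p_1$. The sets of slots that can be sold together form a transversal matroid, and a $k$-th slot yields the gain $p_1-\gamma_k=\sum_{s\ge k}\alpha_s>0$. Hence every efficient allocation sells $\nu_K$ units, and the greedy algorithm shows that its total gain is $\sum_s\alpha_s\nu_s$. This gives (1).

At the lowest market-clearing prices of an assignment market, each buyer receives its marginal contribution to the total gain (Leonard 1983). With Lemma 1(a), this gives the margin.

By (1), the margin equals $W(g,\omega)-W(g,\omega^{-i})$, and the second term does not depend on $N_i$. So $\mathbb EW(g)-c|g|$ is an exact potential. Its maximizer is an equilibrium. It is 0 at the empty network and never exceeds $\varphi(0)n$. ∎

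Now fix a near-equilibrium $g$, and let $\bar p=\varphi(\mathbb E[\nu_K\mid\sigma]/n)$. One indicator changes $\nu_K$ by at most $K$, so its conditional variance is $O(n)$ by the Efron–Stein inequality. One retailer's deviation changes $\nu_K$ by at most 1. Replacing $p_1$ with $\bar p$ in $\alpha_K$ therefore changes the expected payoff of any strategy by $O(n^{-1/2})=O(c^4)$.

After this replacement, draw the level $s$ with probability $\alpha_s/(\bar p-\gamma_1)$, independently of $\omega$ given $\sigma$. *Probabilities involving $X$ and $Y$ include this draw.* Define
$$f_i(N)=\mathbb E[a_i;\ \omega_i=0,\ N\cap Y\ne\emptyset],\qquad a_i=\frac{(\bar p-\gamma_1)\lambda_i(\sigma)}{1-\lambda_i(\sigma)}.$$
The weight $a_i$ lies between two positive constants. When $\omega_i=0$, the set $Y$ does not depend on $i$'s links. By Lemma 1(a), the strategy $N$ earns $f_i(N)-c|N|+O(c^4)$. Hence
$$f_i(N)-c|N|\le f_i(N_i)-c\,d_i+O(c^2)\qquad\text{for all } i \text{ and } N. \tag{2}$$

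#### 4.2.2. Shortages and Gluts

A new link is useful when it joins $X$ to $Y$, so equilibrium will force the product $xy$ to be small. The danger is that both factors are small, and surplus is lost in pockets that no single link is likely to connect. The next result rules this out in every network.

**Proposition 2 (Shortage or Glut).** *There is a constant $C\ge1$ with the following property. For every network, there is a random variable $\xi\ge0$ with $\mathbb E\xi=O(n^{-1/4})=O(c^2)$ such that, at every level,*
$$|N(Y)|/n\le Ch(y)+\xi,\qquad \bar x\le Ch(y)+\xi, \tag{3}$$
$$x\ge\lambda-Ch(y)-\xi,\qquad y\ge\lambda-Ch(x)-\xi. \tag{4}$$
*Moreover, the working fraction of each tier is within $\xi$ of its mean given $\sigma$.*

*Proof of Proposition 2:* Apply Lemma 3 to sets of suppliers, with $t=1$ and $1/\mu(S)=(m+1)\binom m{|S|}$. Use Lemma 1(c) and $\ln\binom m{|Y|}\le mh(y)$. Doing the same for retailers, we get
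$$|N(Y)|=O(nh(y)+\ln n+\zeta),\qquad |N(X)|=O(nh(x)+\ln n+\zeta'),$$
where $\mathbb E\zeta,\mathbb E\zeta'\le1$.

Let $D_t=\sum_{a\in\mathbb T_t}(\omega_a-\lambda_a(\sigma))\partial_a$ for $t=1,2$. Given $\sigma$, Lemma 2 applies to $\partial_a/K$ by Lemma 1(d). So $\mathbb E|D_t|=O(n^{3/4})$. By Lemma 1(a,b),
$$D_1\ge(1-\bar\lambda)\,n\bar x-|N(Y)|,\qquad D_2\ge(1-\bar\lambda)\big(\omega(\mathbb T_2)-|Y|\big)-K|N(X)|.$$

Sum the quantities $\ln n$, $\zeta$, $\zeta'$, $|D_t|$ and $|\omega(\mathbb T_t)-\mathbb E[\omega(\mathbb T_t)\mid\sigma]|$ over tiers and levels. Let $\xi$ be this sum times a large constant, divided by $n$. Then (3) holds. So does (4), because each tier's conditional mean working fraction is at least $\lambda$. ∎

#### 4.2.3. Nash Equilibria Characterization

We first consider adding a single link.

**Lemma 4 (No Missing Links).** *In a near-equilibrium, for every retailer $i$ and supplier $j$,*
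$$\mathbb P(\omega_i=0,\ N_i\cap Y=\emptyset,\ j\in Y)=O(c), \tag{5}$$
$$\mathbb E[x;\ j\in Y]=O(c),\qquad \mathbb E\min(x,y)=O(c). \tag{6}$$

*Proof of Lemma 4:* Taking $N=N_i\cup\{j\}$ in (2) gives (5). If $i\in X$ and $j\in Y$ in state $\omega$, then $\omega^{-i}$ lies in the event of (5), by Lemma 1(a,d). Given $\sigma$, the probabilities of these two states differ by a bounded factor. So $\mathbb P(i\in X,\ j\in Y)=O(c)$. Averaging over $i$ gives the first part of (6). Averaging also over $j$ gives $\mathbb E[xy]=O(c)$.

Choose a constant $u_0\in(0,\lambda/2]$ with $Ch(u_0)\le\lambda/4$. By (4), $\max(x,y)\ge u_0$ whenever $\xi\le\lambda/4$. Therefore $\min(x,y)\le xy/u_0+4\xi/\lambda$ in every state. ∎

Next we divide the states into regimes. Put
$$\eta=d_*^{-1/4},\qquad \delta=d_*^{-1/2},\qquad \delta'=Ch(\delta)+\delta,$$
so that $\delta'=o(\eta)$ as $c\to0$. Define four events:

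- *shortage*, $\mathcal S=\{y\le\delta\}$;
- *glut*, $\mathcal G=\{x\le\delta\}$;
- *intermediate*, $\mathcal I=\{\min(x,y)>\delta\}$;
- *bad*, $\mathcal B=\{\xi>\delta\}$.

The first three cover all states. By Markov's inequality,
$$\mathbb P(\mathcal I)=O(c\,d_*^{1/2}),\qquad \mathbb P(\mathcal B)=O(c^{3/2}). \tag{7}$$
By Proposition 2,
$$x\ge\lambda-\delta'\text{ and }|N(Y)|\le\delta'n\ \text{ on }\mathcal S\setminus\mathcal B,\qquad y\ge\lambda-\delta'\ \text{ on }\mathcal G\setminus\mathcal B. \tag{8}$$
We take $c_0$ small enough that $\lambda-\delta'\ge\lambda/2>\delta$. Then $\mathcal S\cap\mathcal G\subseteq\mathcal B$.

Let $\hat Y$ equal $Y$ on $\mathcal S$ and $\emptyset$ elsewhere, and put $\hat y=|\hat Y|/m$. Thus $\hat Y$ holds the suppliers with capacity to spare during a shortage. By (6)–(8),
$$\mathbb P(j\in\hat Y)=O(c)\quad\text{for every supplier } j. \tag{9}$$

**Lemma 5 (Bounding Degrees).** *In a near-equilibrium, every retailer satisfies*
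$$d_i\le d_*+O(d_*^{3/4})+O(1/c)\,\mathbb P(i\in N(\hat Y)). \tag{10}$$

*Proof of Lemma 5:* Let $N$ consist of $k$ independent uniformly random suppliers, where
$$k=\lceil\ln c/\ln(q+\delta')\rceil=d_*+O(d_*^{3/4}).$$
In each state of $\mathcal G\setminus\mathcal B$, this set misses $Y$ with probability at most $(q+\delta')^k\le c$. On $\mathcal S$, the set $N_i$ meets $Y$ only if $i\in N(\hat Y)$. Hence
$$f_i(N_i)-\mathbb E_Nf_i(N)\le O\big(c+\mathbb P(\mathcal B)+\mathbb P(\mathcal I)+\mathbb P(i\in N(\hat Y))\big).$$
Now average (2) over $N$ and use (7). ∎

**Theorem 1 (Every Equilibrium Is Resilient and Sparse).** *Under Assumption 1, with failures as in Sec. 3, every near-equilibrium $g$ satisfies the following.*

1. *$L(g)=O(cn)$.*
2. *$|g|=O(n\log(1/c))$.*
3. *In each state, all served retailers pay the same price, apart from a set of expected size $O(cn\log(1/c))$.*

*Proof of Theorem 1:* Each level with $\alpha_s>0$, including $K$, is drawn with conditional probability bounded away from 0. So $\mathbb E\min(x,y)=O(c)$ holds at each such level separately.

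*1) Loss:* At level $s$, the complete network serves $\min(\omega(\mathbb T_1),s\,\omega(\mathbb T_2))$ retailers. Its advantage over $g$ is the smaller of the number of unserved working retailers and the number of free slots. This is at most $\min(|X|,K|Y|)$, whose mean is $O(cn)$. Now apply (1).

*2) Links:* By (3), (9) and concavity of $h$,
$$\mathbb E|N(\hat Y)|\le n\big(Ch(\mathbb E\hat y)+\mathbb E\xi\big)=O(cn\,d_*).$$
Summing (10) over the retailers gives $|g|=O(nd_*)$.

*3) Prices:* By (3), $\min(x,\bar x)\le Ch(\min(x,y))+\xi$. By concavity, the mean of the right side is $O(c\log(1/c))$. At each level with $\alpha_s>0$, discard the smaller of $X_s$ and its complement among working retailers. By Proposition 1, the remaining working retailers have equal margins. Those who are served therefore pay equal prices. ∎

### 4.3. Discussion of the Model With Correlated Failures

*Contingent sourcing is what rewards connectivity.* In Amelkin and Vohra (2019, Proposition 3), a retailer's expected payoff depends only on its degree, the number of active retailers, and the loads that others place on its suppliers. Take $n=m$ divisible by $k$. Up to labeling, a retailer then faces the same problem in every $k$-regular network. So if one of these is an equilibrium of their game, all are, including a disjoint union of complete $k\times k$ blocks. In our market, with $K=1$, i.i.d. failures and $n\gg k$, that network loses order $n/\sqrt k$, because one block's glut cannot relieve another's shortage.

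*Failures make useful links easy to find.* On their own, the conditions against adding and dropping a link give only a loss of $O(\sqrt c\,n)$ and degrees of $O(1/c)$. Proposition 2 supplies the rest. An agent's marginal contribution does not depend on whether that agent works. So if nearly all working suppliers are indispensable, nearly all failed ones must be adjacent to $X$, and Lemma 3 then forces $X$ to be large.

## 5. Strategic Formation of Supply Chain Networks With Independent Failures

### 5.1. Model

We now adopt the failure distribution of Amelkin and Vohra (2019) and determine the leading constant.

**Assumption 2 (I.I.D. Failures, Sufficient Capacity).** *$\bar\lambda=\lambda$ and $Km\ge n$.*

This includes the exactly balanced case $Km=n$. The common shock is now irrelevant, the level is independent of $\omega$, and the weights $a_i$ all equal one deterministic number.

### 5.2. Analysis

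#### 5.2.1. Bounding the Planner

**Proposition 3 (Lower Bound for All Networks).** *Under Assumptions 1 and 2, every network satisfies $L(g)+c|g|\ge cn\,(d_*-O(1))$. If $L(g)=O(cn)$, then*
$$\sum_i(d_*-d_i)_+=O(n). \tag{11}$$

*Proof of Proposition 3:* The complete network serves $\lambda n-O(\sqrt n)$ retailers on average. The network $g$ serves at most $\lambda\sum_i(1-q^{d_i})$ on average. Put $A=\lambda(\varphi(1)-\gamma_K)>0$. By (1) and $q^{d_*}=c$,
$$L(g)\ge Ac\sum_iq^{\,d_i-d_*}-O(\sqrt n).$$
The first claim follows because $Aq^u+u$ is bounded below on $\mathbb R$. The second follows from $(-u)_+\ln(1/q)\le q^u$. ∎

#### 5.2.2. Spare Capacity in a Shortage

By (10), links beyond about $d_*$ are bought only to reach spare capacity in a shortage. That term can be as large as $d_*$ itself, so we must show that the same links serve a retailer in both regimes. The next lemma says that a cluster of spare capacity can have, on average, only about $d_*$ neighbors.

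Let $\Gamma$ be a fixed graph on the suppliers with maximum degree at most $\Delta=\lceil d_*^4\rceil$. Let $r(S)$ be the number of components of the subgraph induced by $S$.

**Lemma 6 (Neighbors per Cluster).** *In a near-equilibrium, every random set $S\subseteq\hat Y$ satisfies*
$$\mathbb E|N(S)|\le d_*\,\mathbb E\,r(S)+O(cn\ln d_*).$$

*Proof of Lemma 6:* We first count sets with $k$ elements and $r$ components. Specify the least element of each component, and run breadth-first search from these elements. For each processed vertex, record which of its neighbors are newly found members. The record is a binary string of length $k\Delta$ with $k-r$ ones. So there are at most $\binom mr\binom{k\Delta}{k-r}\le\binom mr(e\Delta)^k$ such sets.

Since $\sum_r\binom mrc^r\le e^{cm}$, the weights
$$\mu(S)=\tfrac12\,e^{-cm}\,c^{\,r(S)}\,(2e\Delta)^{-|S|}$$
sum to at most 1. Apply Lemma 3 with $t=\ln d_*$. By Lemma 1(c), $\omega(N(S))\le K|\hat Y|$, so
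$$\rho(t)|N(S)|\le r(S)\ln(1/c)+O(|\hat Y|\ln d_*)+cm+\ln2+\zeta .$$
Here $\rho(t)=\ln(1/q)-O(1/d_*)$, and $\mathbb E\,r(S)\le\mathbb E|\hat Y|=O(cn)$ by (9). Taking expectations proves the lemma. ∎

#### 5.2.3. Nash Equilibria Characterization

**Theorem 2 (Every Equilibrium Is Asymptotically Optimal).** *Under Assumptions 1 and 2, every near-equilibrium $g$ satisfies the following.*

1. *It is nearly left-regular: $\frac1n\sum_i|d_i-d_*|=O(d_*^{3/4})$.*
2. *Every network $g'$ with $L(g')\le L(g)$ has $|g'|\ge(1-O(d_*^{-1/4}))\,|g|$.*
3. *$L(g)+c|g|\le(1+O(d_*^{-1/4}))\,\min_{g'}\big(L(g')+c|g'|\big)$.*

*Proof of Theorem 2:* Since $L(g)=O(cn)$, all three claims follow from Proposition 3 once we prove
$$|g|\le nd_*+O(nd_*^{3/4}). \tag{12}$$

*1) Reduction to valuable shortages:* Let $w=\mathbb E\hat y$. If $w\le\eta c$, Lemma 6 with an edgeless $\Gamma$ gives $\mathbb E|N(\hat Y)|=O(cn\,d_*^{3/4})$. Summing (10) then gives (12). So assume $w>\eta c$.

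Then $\mathbb P(\mathcal S)\ge w>\mathbb P(\mathcal B)$, so some state lies in $\mathcal S\setminus\mathcal B$. In that state, at least $(\lambda-2\delta)m$ working suppliers lie outside $Y$. Each of them serves a retailer in a maximum assignment, and at most $(\lambda+\delta)n$ retailers work. Hence
$$m\le(1+O(\delta))\,n. \tag{13}$$

*2) Ordinary retailers:* Put $b_i=\mathbb E[\hat y;\ \omega_i=0,\ i\notin N(Y)]$. Then $b_i\ge qw-e_i$, where
$$e_i=|\operatorname{Cov}(\omega_i,\hat y)|+\mathbb E[\hat y;\ i\in N(Y)].$$
By Bessel's inequality, the squared covariances sum to at most 1. Together with (7) and (8), this gives
$$\sum_ie_i\le\sqrt n+\delta'nw+n\,\mathbb P(\mathcal B)=O(\delta'nw).$$

Let $H$ be the set of retailers with $b_i<qw/2$ or $d_i>d_*^2$. The last bound and $|g|=O(nd_*)$ give $|H|=O(\eta n)$. We call the other retailers, and their links, *ordinary*.

*3) Ordinary links are valuable in shortages:* For a link $(i,j)$, let
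$$M_{ij}=\{\omega_i=0,\ (N_i\setminus\{j\})\cap Y=\emptyset\},\qquad v_{ij}=\mathbb P(M_{ij},\ j\in\hat Y).$$
For fixed $i$, the events $M_{ij}\cap\{j\in Y\}$, $j\in N_i$, are disjoint. We claim that every set $F$ of ordinary links satisfies
$$|F|\le O\Big(\frac1{\eta c}\Big)\sum_{(i,j)\in F}v_{ij}+O(nd_*^{3/4}). \tag{14}$$

Fix an ordinary link and write $M=M_{ij}$. Retailer $i$ could replace $j$ with a uniformly random supplier. By (2),
$$\mathbb P(M,\ j\in Y)\ge\mathbb E[y;M]-O(c^2).$$
The events $\mathcal S$ and $\mathcal G\setminus\mathcal B$ are disjoint. So, by (7) and (8),
$$\mathbb P(M,\ j\in Y)\ge b_i+(\lambda-\delta')\,\mathbb P(M\cap\mathcal G)-O(c^{3/2}). \tag{15}$$

We next show that, in a glut, $j$ is barely better than a random supplier. Put
$$I_j=\mathbb P(\mathcal G\mid\omega_j=1)-\mathbb P(\mathcal G\mid\omega_j=0),\qquad P_u=\mathbb P(M\cap\mathcal G\mid\omega_j=u).$$
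By Lemma 1(d), $M$ is decreasing and $\mathcal G$ is increasing in $\omega_j$. So $I_j\ge0$ and $P_1\le P_0+I_j$. It follows that
$$\mathbb P(M\cap\mathcal G,\ j\in Y)\le\lambda P_1\le\lambda\,\mathbb P(M\cap\mathcal G)+I_j. \tag{16}$$

If $M$ holds and $\omega_j=0$, then $N_i\cap Y=\emptyset$. Averaging (5) over all suppliers, and using $y\ge\lambda/2$ on $\mathcal G\setminus\mathcal B$, gives $P_0=O(c)$. Thus $\mathbb P(M\cap\mathcal G)\le O(c)+I_j$.

Subtract (16) from (15). Since $b_i\ge q\eta c/2$ and $\delta'=o(\eta)$, for small $c_0$ we get
$$v_{ij}+\mathbb P(M_{ij}\cap\mathcal I,\ j\in Y)+2I_j\ge q\eta c/4. \tag{17}$$

Sum (17) over $F$. By disjointness, the middle terms total at most $n\,\mathbb P(\mathcal I)=O(cn\,d_*^{1/2})$. For the last terms,
$$\sum_jI_j=\frac{\operatorname{Cov}(\mathbf 1_{\mathcal G},\,\omega(\mathbb T_2))}{\lambda q}=O(\sqrt n).$$

Also, every supplier has degree $O(1/c)$. Indeed, dropping any link $(i,j)$ in (2) shows that $\mathbb P(M_{ij},\ j\in Y)=\Omega(c)$. Restoring $i$ in such a state gives a state in which every maximum assignment sends $i$ to $j$. In any one state, this holds for at most $K$ retailers $i$.

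The last terms of (17) therefore total $O(\sqrt n/c)=O(c^3n)$. Dividing by $q\eta c/4$ proves (14).

*4) Counting ordinary links:* Let $U$ be the set of suppliers of degree above $d_*^2$. Then $|U|=O(n/d_*)$, and by (9),
$$d_*\,\mathbb E|\hat Y\cap U|=O(cn). \tag{18}$$

Let $\Gamma$ join two suppliers outside $U$ when they share an ordinary retailer. Its maximum degree is at most $d_*^4$, and the members of $U$ are isolated. Call the components induced by $\hat Y\setminus U$ *clusters*. Write $N^\circ(S)=N(S)\setminus H$ and $d_j^\circ=|N^\circ(\{j\})|$. Distinct clusters have disjoint sets $N^\circ$.

Let $S$ be the union of $\hat Y\cap U$ and all clusters $J$ with $|N^\circ(J)|>(1+\eta)d_*$. Then
$$d_*\,r(S)\le d_*|\hat Y\cap U|+\frac{|N(S)|}{1+\eta}.$$
Lemma 6 and (18) now give $\mathbb E|N(S)|=O(cn\,\eta^{-1}\ln d_*)$.

Call a supplier *heavy* if $d_j^\circ>(1+\eta)d_*$, and let $F$ be the set of ordinary links to heavy suppliers. Every heavy supplier in $\hat Y$ lies in $S$. By disjointness, $\sum_Fv_{ij}\le\mathbb E|N(S)|$. Hence (14) gives
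$$|F|=O(n\eta^{-2}\ln d_*)+O(nd_*^{3/4})=O(nd_*^{3/4}).$$

Let $E^\circ$ be the number of ordinary links. By (13),
$$E^\circ\le(1+\eta)d_*m+|F|\le nd_*+O(nd_*^{3/4}). \tag{19}$$

*5) Counting the remaining links:* By (11) and $|H|=O(\eta n)$, we also have $E^\circ\ge nd_*-O(nd_*^{3/4})$. Therefore
$$\sum_j(d_*-d_j^\circ)_+\le\sum_{j\text{ not heavy}}\big((1+\eta)d_*-d_j^\circ\big)\le(1+\eta)d_*m-E^\circ+|F|=O(nd_*^{3/4}).$$

Each cluster $J$ has $|N^\circ(J)|\ge d_*-\sum_{j\in J}(d_*-d_j^\circ)_+$, and there are $r(\hat Y)-|\hat Y\cap U|$ clusters. Summing over them and using (9) and (18),
$$\mathbb E|N^\circ(\hat Y)|\ge d_*\,\mathbb E\,r(\hat Y)-O(cn\,d_*^{3/4}).$$

So ordinary retailers already use up almost all that Lemma 6 allows for $S=\hat Y$. Subtracting,
$$\mathbb E|N(\hat Y)\cap H|=O(cn\,d_*^{3/4}).$$
Summing (10) over $H$ gives
$$\sum_{i\in H}d_i=O(d_*|H|)+O(nd_*^{3/4})=O(nd_*^{3/4}).$$
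Together with (19), this proves (12). ∎

**Corollary 1 (Expansion After Failures).** *Under Assumptions 1 and 2, every near-equilibrium has the following property with probability $1-e^{-\Omega(c^2n)}$. Every set $S$ of working retailers is linked to working suppliers with total capacity at least $|S|-O(cn)$.*

*Proof of Corollary 1:* For every such $S$, we have $|S|-K\omega(N(S))\le\omega(\mathbb T_1)-\nu_K$. The right side has mean $O(cn)$, by Theorem 1, (1) and $Km\ge n$. One indicator changes it by at most $K$, so McDiarmid's bounded differences inequality applies. ∎

### 5.3. Discussion of the Model With Independent Failures

*The comparison with the planner is a demanding one.* Theorem 1 already puts total welfare within $O(cn\log(1/c))$ of its maximum. Theorem 2 compares only the part that network design can affect, namely lost surplus and linking costs. Even on that scale, the worst equilibrium matches the best design to leading order.

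*The guarantee concerns random failures.* Corollary 1 is the approximate Hall condition that expander designs are built to deliver. We do not claim that equilibria withstand adversarial failures. The results are also asymptotic, and we have optimized neither the exponent $3/4$ nor the condition $n\ge c^{-8}$.

## 6. Conclusion

We asked whether independent retailers build the sparse, resilient networks that a planner would. In a large two-tier market with unit demands, cheap links and contingent sourcing, they do so in every pure equilibrium. Under i.i.d. failures and sufficient capacity, they match the planner's leading constant. By Proposition 1, a network with these guarantees is reached from the empty network by uncoordinated improvements of more than $c^2$ each, made in any order.

Longer chains remain open. There, a firm's links are valuable only if its suppliers have invested in links of their own. It would be useful to know whether every active equilibrium is still resilient.
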